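# Partition Facets for Survivable Network Design Without Two-Edge-Connected Components

Claude

*Autonomous unpublished manuscript*

We study the installation of integer capacities in a network that must carry given multicommodity traffic after any one edge fails. Agarwal (2013) proved that a facet of the problem obtained by shrinking the parts of a $k$-partition remains a facet of the original problem if every part induces a two-edge-connected subgraph. This condition was also stated to be necessary, but it is not. We extend the theorem to parts that are merely connected. For every $k$ and every facet of the shrunken problem, we give a sufficient condition and a necessary condition that differ only by at most $k-1$ units of demand across each bridge of a part. Both can be checked in polynomial time for fixed $k$. For $k=2$ we give an exact polynomial test, together with an explicit system containing all facets supported on a cut with connected sides. For every fixed $k\ge3$, deciding whether a facet of the shrunken problem remains a facet is NP-complete.

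*Subject classifications:* network design; survivability; multicommodity flow; facet inequalities; $k$-partition; mixed-integer rounding; computational complexity.

## 1. Introduction and Problem Formulation

A survivable network must have enough capacity to carry its traffic when a link is lost. We consider the model of Agarwal (2013), which has one facility type, single edge faults, and unrestricted rerouting.

The data are a connected undirected supply graph $G=(V,E)$, in which parallel edges are allowed, and rational demands $d_{uv}\ge0$ between pairs of nodes. Demands are scaled so that a facility has capacity one, and they may be split over several paths. With $x_e$ facilities of cost $c_e$ on edge $e$, the problem is

$$
\begin{aligned}
\text{Minimize }\ &\textstyle\sum_{e\in E}c_ex_e &&\text{(SNDP)}\\
&d\text{ can be routed in }G-t\text{ within the capacities }x &&\forall t\in E,\\
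&x\ge0,\ \text{integer}.
\end{aligned}
$$

We assume that SNDP is feasible and write $P$ for the convex hull of its solutions.

Shrinking the sets of a partition $(V_1,\dots,V_k)$ of $V$, where $k\ge2$, gives a $k$-node problem of the same kind, with polyhedron $P'$. The induced subgraphs $G_i=G[V_i]$ are called *components*. A valid inequality of $P'$ becomes valid for $P$ when the edges inside the components receive coefficient zero. We say that it *lifts* if the result defines a facet of $P$.

Theorem 1 of Agarwal (2013) states that a facet of $P'$ lifts if and only if every component is two-edge-connected. The proof given there establishes sufficiency. Necessity fails already on four nodes (Example 1 below), so the question remains open whenever a component has a bridge. This is a common situation in sparse networks, where small node sets tend to induce trees. We obtain three results.

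1. **Every $k$.** For connected components, Theorem 1 gives a sufficient and a necessary condition for an arbitrary facet to lift. Both test the bridge faults on *fractional* capacity vectors. They differ by at most $k-1$ units of demand across each bridge, whatever the size of the network and its traffic. Agarwal's sufficiency theorem is the case without bridges. Corollary 1 gives an explicit hypothesis on the data under which all facets with equal coefficients on parallel edges lift, even from components that are trees.

2. **Two-partitions.** For a cut with connected sides, Theorem 2 completely describes the projection of $P$ on the edges of the cut, with separation by one maximum flow computation. Theorem 3 determines exactly which facets of $P'$ lift.

3. **Three or more parts.** For each fixed $k\ge3$, deciding whether a facet lifts is NP-complete (Theorem 4). Thus no polynomial test closes the gap in Theorem 1 unless P = NP.

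We review earlier work in §2 and collect the tools in §3. The key theorem is in §4. Sections 5 and 6 treat two- and three-partitions. Section 7 shows that the conditions of the key theorem can be checked in polynomial time for fixed $k$, and §8 concludes.

## 2. Literature Review

For network design without faults, Agarwal (2006) showed how facets of a $k$-partition subproblem carry over to the full problem. Raack et al. (2011) proved such results for cuts with (strongly) connected sides under several capacity models. Agarwal and Aneja (2017) used partition facets for fixed-charge design. Avella et al. (2007) described the capacity polyhedron of the problem without faults by tight metric inequalities.

Polyhedral work on capacitated survivable networks includes Stoer and Dahl (1994) and, for protection by cycles, Atamtürk and Rajan (2008). The two-node polyhedron was determined in the work of Magnanti and Wang (1997) and Bienstock and Muratore (2000). Its description is the bridgeless case of our Theorem 2. The closest work is Agarwal (2013), from which we take the subproblem, the inequalities $B1$, $B2$ and $T2$, and the idea of aggregate solutions. We know of no earlier lifting theorem for this model that allows bridges in the components.

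Several of our techniques have precedents. Rounding along two laminar families is a standard use of a theorem of Edmonds (1970). Fixing the sum of the variables to obtain a network flow problem goes back to Bartholdi et al. (1980). Gijswijt (2005) and Eisenbrand et al. (2008) studied integer hulls through such slices, and §5 follows their approach, using the mixed-integer rounding of Nemhauser and Wolsey (1990). The reduction in §6 is modeled on flows with homologous arcs (Sahni 1974).

## 3. The Projection Polyhedron

For an edge set $S$, let $x(S)=\sum_{e\in S}x_e$. For disjoint node sets $A$ and $B$, let $E(A,B)$ be the set of edges between them, $x(A,B)$ its capacity, and $d(A,B)$ the demand between them. Put $\delta(A)=E(A,V\setminus A)$ and $d(A)=d(A,V\setminus A)$. The empty set has dimension $-1$.

We use three classical facts.

**(F1)** Capacities $c$ route demands $d$ if and only if $\sum_{uv}\mu_{uv}(c_{uv}-d_{uv})\ge0$ for every metric $\mu$ on the nodes, zero distances being allowed (Iri 1971, Onaga and Kakusho 1971). On at most four nodes, it suffices that the capacity of every cut be at least its demand (see Lomonosov 1985).

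**(F2)** The incidence matrix of the union of two laminar families on one ground set is totally unimodular (Edmonds 1970).

**(F3)** Let a digraph have arc bounds $\underline w\le\overline w$, of any sign, and two nodes $o_1,o_2$. For a node set $U$, put $\chi(U)=|U\cap\{o_1\}|-|U\cap\{o_2\}|$. A flow of value one from $o_1$ to $o_2$ within the bounds exists if and only if, for every $U$,
$$\overline w(\text{arcs leaving }U)-\underline w(\text{arcs entering }U)\ge\chi(U).$$
The flows of a given integer value within integer bounds form an integral polytope (Hoffman 1960).

Raising a capacity preserves feasibility. Hence $P$ is full-dimensional and closed under adding nonnegative vectors. The same holds for its projection $Q$ on the coordinates of any nonempty $E'\subseteq E$.

**Lemma 1.** *A valid inequality of $Q$ defines a facet of $Q$ if and only if its extension by zero coefficients defines a facet of $P$.*

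**Proof.** The face of $P$ projects onto the face of $Q$. It is closed under adding the unit vector of any edge outside $E'$. So either both faces are empty, or their dimensions differ by exactly $|E\setminus E'|$. □

## 4. The $k$-Partition Subproblem and a Key Theorem

Fix the partition. Let $E_{ij}=E(V_i,V_j)$, $m_{ij}=|E_{ij}|$ and $d'_{ij}=d(V_i,V_j)$. Let $E'$ be the union of the multiedges $E_{ij}$, and $m'=|E'|$. The subproblem SNDP′ is SNDP on the shrunken multigraph $G'$, with edge set $E'$ and demands $d'$. From now on $Q$ is the projection of $P$ on this $E'$, and capacity vectors lie in $\mathbb R^{E'}$ unless stated otherwise. Shrinking a routing shows that $Q\subseteq P'$.

### 4.1. Bridge Faults

Assume that the components are connected. By a *bridge* we always mean a bridge of a component. Choose a root $o_i$ in each $V_i$. A bridge $t$ of $G_i$ splits $V_i$ into two sides $A_t$ and $B_t$, where $o_i\in B_t$. The sets $A_t$ form a laminar family.

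Let $G^t$ be the $(k+1)$-node multigraph obtained from $G-t$ by shrinking $A_t$, $B_t$ and each $V_j$ with $j\ne i$. Its edge set is $E'$. A vector $x\ge0$, integral or not, *survives $t$ with margin $\sigma$* if it routes in $G^t$ the shrunken demands together with $\sigma$ further units between $A_t$ and $B_t$. For $\sigma=0$ we just say that $x$ *survives $t$*.

Let $Z$ be the set of solutions of SNDP′ that survive every bridge.

**Lemma 2.** *If the components are connected, then $Q=\operatorname{conv}Z$.*

**Proof.** Shrinking its routings shows that a solution of SNDP projects into $Z$. Conversely, extend $x\in Z$ by giving each edge outside $E'$ an integer capacity at least equal to the total demand.

For a fault $t$, take a routing in $G'-t$ if $t\in E'$, in $G^t$ if $t$ is a bridge, and in $G'$ otherwise. The last exists because any routing in $G'-e$, with $e\in E'$, is one. Decompose it into simple paths and share these among the original demands. A demand inside a shrunken set receives a trivial path. Every shrunken set is connected in $G-t$, so the paths can be completed inside these sets to simple paths of $G-t$. The loads on $E'$ do not change, and no other edge carries more than the total demand. □

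**Example 1.** Let $G=K_4$, $V_1=\{1,2\}$ and $V_2=\{3,4\}$, with unit demand on the four pairs across the cut and no other demand. Any three cut edges must have capacity at least 4. Hence $3x(E')\ge16$, and $x(E')\ge6$ is valid for $P'$. The six permutations of $(2,2,1,1)$ lie in $Z$ and affinely span $\{x(E')=6\}$. So this facet of $P'$ lifts, although each component is a single edge.

Now add the demand $d_{12}=1$. The failure of edge 12 forces $x_{13}+x_{14}\ge3$ and $x_{23}+x_{24}\ge3$. The facet is the sum of these inequalities and no longer lifts. Neither $G$ nor $P'$ has changed, so any criterion must also use demands that shrinking hides.

### 4.2. Cells and the Key Theorem

An *aggregate solution* is a pair $(X,M)$ of nonnegative integer vectors, indexed by the node pairs of $G'$, such that for every pair $ij$:

- $M_{ij}\le X_{ij}\le m_{ij}M_{ij}$;
- the capacities $X$ still route $d'$ when $X_{ij}$ is reduced by $M_{ij}$.

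Its *cell* is the polytope
$$C(X,M)=\{x:\ x(E_{ij})=X_{ij},\ \ 0\le x_e\le M_{ij}\ \text{ for all }ij\text{ and }e\in E_{ij}\}.$$
Every integer point of a cell solves SNDP′. Conversely, every solution of SNDP′ lies in a cell: let $X_{ij}$ be its total and $M_{ij}$ its largest capacity on $E_{ij}$, both being zero if $E_{ij}$ is empty.

For a bridge $t$ of $G_i$, let $\kappa_t$ be the number of sets $V_j$, $j\ne i$, that are adjacent to both $A_t$ and $B_t$. Thus $\kappa_t\le k-1$. Given a hyperplane $H$, call a cell $C$

- *admissible* if some point of $C\cap H$ survives every bridge;
- *safe* if some point of $C\cap H$ survives every bridge $t$ with margin $\kappa_t$.

In both cases the point may be fractional. Let $W_{\rm adm}$ and $W_{\rm safe}$ be the unions of the sets $C\cap H$ over the admissible and the safe cells, respectively.

**Theorem 1.** *Let the components be connected, let $\alpha x\ge\beta$ be valid for $P'$ with $\alpha\ne0$, and let $H=\{x:\alpha x=\beta\}$. Then*
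$$\operatorname{aff}W_{\rm safe}\ \subseteq\ \operatorname{aff}(Q\cap H)\ \subseteq\ \operatorname{aff}W_{\rm adm}.$$
*In particular, the inequality lifts if $W_{\rm safe}$ affinely spans $H$, and only if $W_{\rm adm}$ affinely spans $H$.*

**Proof.** By Lemma 2, the face $Q\cap H$ is the convex hull of $Z\cap H$. Each point of $Z\cap H$ lies in a cell and shows that this cell is admissible. This proves the second inclusion.

For the first, let $\bar x\in C\cap H$ survive every bridge $t$ with margin $\kappa_t$. Let $K$ be the set of $x\in C$ satisfying
$$\lceil\bar x(A_t,V_j)\rceil-1\ \le\ x(A_t,V_j)\ \le\ \lfloor\bar x(A_t,V_j)\rfloor+1\tag{1}$$
for every $i$, every bridge $t$ of $G_i$, and every $j\ne i$. We show that (i) $K$ is integral, (ii) its integer points lie in $Z$, and (iii) $K\cap H$ has the same affine hull as $C\cap H$.

(i) The constraints of $K$ separate by multiedge. On $E_{ij}$, the sets $E(A_t,V_j)$ for the bridges of $G_i$ form a laminar family. It stays laminar when we add $E_{ij}$ and the single edges. The sets $E(A_t,V_i)$ for the bridges of $G_j$ form a second laminar family. All bounds are integers, so $K$ is integral by (F2).

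(ii) Let $x\in K$ be integral. It solves SNDP′ because it lies in $C$. Let $t$ be a bridge of $G_i$ with sides $A=A_t$ and $B=B_t$, and put $\Delta_j=x(A,V_j)-\bar x(A,V_j)$. By (1), $|\Delta_j|\le1$.

The vectors $x$ and $\bar x$ have the same total on every multiedge of $G'$. So, in passing from $\bar x$ to $x$, the capacity between $B$ and $V_j$ changes by $-\Delta_j$, and capacities between the sets other than $A$ and $B$ do not change. In particular, $\Delta_j=0$ unless $V_j$ is adjacent to both $A$ and $B$. For a metric $\mu$ on $G^t$, the left side of the inequality in (F1) therefore changes by
$$\sum_{j\ne i}\Delta_j(\mu_{Aj}-\mu_{Bj})\ \ge\ -\kappa_t\,\mu_{AB},$$
where we used the triangle inequality. At $\bar x$ that left side is at least $\kappa_t\mu_{AB}$, because of the margin. Hence it is nonnegative at $x$, and $x$ survives $t$.

(iii) The point $\bar x$ satisfies (1) strictly. So $K\cap H$ contains a neighborhood of $\bar x$ in the convex set $C\cap H$, and the two sets have the same affine hull.

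By (i) and (ii), $K\subseteq Q$. By (iii), $C\cap H\subseteq\operatorname{aff}(Q\cap H)$. The last assertion of the theorem follows from Lemma 1. □

If there are no bridges, every cell meeting $H$ is safe. Then $W_{\rm safe}$ contains all tight solutions of SNDP′, and every facet of $P'$ lifts. This is Agarwal's sufficiency theorem. More generally, the two conditions coincide whenever all $\kappa_t$ are zero.

Theorem 1 also applies to an arbitrary partition after each component is replaced by its connected pieces. This increases $k$, but preserves $E'$ and the validity of the inequality.

Rounding within a cell does require a margin of order $k$. Take $k\ge3$, $G=K_{k+1}$ and $V_1=\{u,v\}$, the other components being single nodes. Put unit demand between any two of those nodes, and a small demand $\varepsilon>0$ between $u$ and $v$. Then $X=M=\mathbf 1$ is an aggregate solution. The point of its cell with capacity $1/2$ on each edge of $\delta(V_1)$ survives the bridge $uv$ with margin $(k-1)/2-\varepsilon$. No integer point of the cell survives it, because the cut around $u$ and the nodes to which $u$ has capacity is short by $\varepsilon$.

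### 4.3. An Explicit Condition

The next hypothesis concerns only the graph and the demands. The conclusion covers the inequalities $B2$, $T2$ and $R1C$ of Agarwal (2013) whenever they define facets of $P'$.

**Corollary 1.** *Let the components be connected. Suppose that for every $i$ and every bridge $t$ of $G_i$ there is $\theta\in(0,1)$ such that $|E(A_t,V_j)|=\theta m_{ij}$ for all $j\ne i$, and*
$$\kappa_t+d(A_t,B_t)+\sum_{j\ne i}\bigl|d(A_t,V_j)-\theta d'_{ij}\bigr|\ \le\ \min\{\theta,1-\theta\}\,\frac{d(V_i)}{|\delta(V_i)|}.\tag{2}$$
*Then every facet of $P'$ whose coefficients are constant on each multiedge lifts.*

**Proof.** It suffices to show that every cell $C(X,M)$ meeting $H$ is safe. Such a cell lies in $H$. It contains the point $\bar x$ with $\bar x_e=X_{ij}/m_{ij}$ for $e\in E_{ij}$.

Fix a bridge $t$ of $G_i$ with sides $A=A_t$ and $B=B_t$, and a metric $\mu$ on $G^t$. Deleting $B$ or $A$ from $\mu$ gives metrics $\mu^A$ and $\mu^B$ on $G'$, respectively. With $\eta_j=d(A,V_j)-\theta d'_{ij}$, the left side of the inequality in (F1) at $\bar x$ is
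$$\theta\,\mu^A(X-d')+(1-\theta)\,\mu^B(X-d')-\sum_{j\ne i}\eta_j(\mu_{Aj}-\mu_{Bj})-d(A,B)\mu_{AB}.\tag{3}$$
Choose $h\ne i$ with $M_{ih}$ largest. Then $d(V_i)\le\sum_jX_{ij}\le|\delta(V_i)|M_{ih}$. Since $X$ routes $d'$ after $X_{ih}$ is reduced by $M_{ih}$, we have
$$\mu^A(X-d')\ge\mu_{Ah}M_{ih},\qquad\mu^B(X-d')\ge\mu_{Bh}M_{ih}.$$
So the first two terms of (3) sum to at least $\min\{\theta,1-\theta\}M_{ih}\mu_{AB}$. The remaining terms sum to at least $-(\sum_j|\eta_j|+d(A,B))\mu_{AB}$. By (2), expression (3) is at least $\kappa_t\mu_{AB}$, and (F1) gives the required margin. □

For instance, let the components be arbitrary trees with at most $s$ nodes and no internal demand. Let every two nodes in different components have one edge and demand $\lambda$ between them. The hypothesis then holds for all $\lambda\ge(k-1)s$.

## 5. Two-Partition Inequalities

Let $k=2$ and $b=\lceil d(V_1)\rceil$. Here connectivity is necessary.

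**Proposition 1.** *If a valid inequality $\alpha x\ge\beta$ of $P'$ with $\beta>0$ lifts, then both components are connected.*

**Proof.** Suppose that $V_1$ splits into nonempty sets $A$ and $B$ with no edge between them. Then $\delta(A)$ and $\delta(B)$ are nonempty and partition $E'$. Let $P_A$ and $P_B$ be the two-node polyhedra of these cuts. Since $d(V_1)\le d(A)+d(B)$, we have $Q\subseteq P_A\times P_B\subseteq P'$. So the inequality defines a facet of the product, and $\alpha$ vanishes on one factor, say on $\delta(B)$.

Take a tight vertex $x$ of the product and an edge $e\in\delta(A)$ with $\alpha_ex_e>0$. Set $x_e=0$ and give every edge of $\delta(B)$ capacity $b$. The new vector violates the inequality. Yet it solves SNDP′. This is clear for a fault that leaves an edge of $\delta(B)$. Otherwise the failed edge is all of $\delta(B)$, so feasibility of SNDP gives $d(B)=0$. The remaining capacity is then $x(\delta(A)\setminus\{e\})\ge d(A)\ge d(V_1)$. This contradicts validity. □

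### 5.1. A Flow Representation

Assume that both components are connected. Contract their non-bridge edges to get trees $T_1,T_2$, rooted at $o_1,o_2$. Form a digraph $D$ by directing $T_1$ away from $o_1$, the edges of $E'$ from $T_1$ to $T_2$, and $T_2$ toward $o_2$. Each arc $a$ receives a set $S_a\subseteq E'$ and two integers:

| Arc $a$ | $S_a$ | $l_a$ | $h_a$ |
|---|---|---|---|
| edge $e\in E'$ | $\{e\}$ | $0$ | $b$ |
| bridge $t$ | $\delta(A_t)\cap E'$ | $\lceil d(A_t)\rceil$ | $\lceil d(B_t)\rceil$ |

Define
$$p_a(x)=x(S_a)-l_a,\qquad q_a(x)=x(E'\setminus S_a)-h_a,$$
and let $L$ be the polyhedron given by $p_a(x)\ge0$ and $q_a(x)\ge0$ for all arcs $a$. In $G^t$ the sides $A_t$ and $B_t$ are not adjacent, so $x$ survives $t$ exactly when the cuts around these two sides have enough capacity. Hence $Z$ is the set of integer points of $L$.

Putting $x(S_a)$ on each arc $a$ identifies the vectors $x\in\mathbb R^{E'}$ with the real flows from $o_1$ to $o_2$ in $D$. The value of the flow is $x(E')$. The slice $L_N=\{x\in L:x(E')=N\}$ consists of the flows of value $N$ with bounds $l_a$ and $N-h_a$. By (F3),
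$$L_N\subseteq Q\quad\text{for every integer }N.\tag{4}$$

### 5.2. The Complete Description

Choose a node set $U$ of $D$. Split the arcs leaving $U$ into sets $O_1,O_2$ and the arcs entering $U$ into sets $I_1,I_2$, any of which may be empty. Put
$$\Sigma_1=\sum_{O_1}p_a+\sum_{I_1}q_a,\qquad\Sigma_2=\sum_{O_2}q_a+\sum_{I_2}p_a,$$
$$\rho=\chi(U)+|I_1|-|O_2|,\qquad\gamma=l(O_1)+h(I_1)-h(O_2)-l(I_2).$$
The net flow out of $U$ is $\chi(U)\,x(E')$. This gives the identity
$$\Sigma_1(x)-\Sigma_2(x)=\rho\,x(E')-\gamma.\tag{5}$$
Whenever $\gamma=\rho N+r$ with integers $N,r$ and $0<r<\rho$, define the *rounding inequality*
$$\Sigma_2(x)\ \ge\ r\,\bigl(N+1-x(E')\bigr).\tag{6}$$

**Theorem 2.** *Let $k=2$ and let both components be connected. Then $Q$ is the set of points of $L$ that satisfy all rounding inequalities. Hence every facet of $P$ supported on $E'$ is defined by an inequality of $L$ or by one of the form (6). For a point of $L\setminus Q$, one maximum flow computation finds a violated rounding inequality.*

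**Proof.** Let $x\in Z$, so that $\Sigma_1,\Sigma_2\ge0$. If $x(E')\ge N+1$, then (6) is immediate. If $x(E')\le N$, then (5) gives
$$\Sigma_2=\Sigma_1+r+\rho\,(N-x(E'))\ \ge\ r\,(N+1-x(E')).\tag{7}$$
Thus (6) is valid for $Q$.

Now let $x\in L\setminus Q$. By (4), $x(E')=N+f$ with $N$ an integer and $0<f<1$. For a flow $w$ of value one, the flows $x^+=x+(1-f)w$ and $x^-=x-fw$ have values $N+1$ and $N$, and $x=fx^++(1-f)x^-$. Both lie in $L$ exactly when, on every arc $a$,
$$\max\Bigl\{-\frac{p_a}{1-f},\ 1-\frac{q_a}{f}\Bigr\}\ \le\ w_a\ \le\ \min\Bigl\{\frac{p_a}{f},\ 1+\frac{q_a}{1-f}\Bigr\},\tag{8}$$
where $p_a,q_a$ are evaluated at $x$. Since $x\notin Q$, (4) shows that no such $w$ exists.

Each interval in (8) is nonempty. The only comparison that is not immediate is $1-q_a/f\le p_a/f$. It holds because $p_a+q_a=N+f-l_a-h_a$ is nonnegative with fractional part $f$. So some set $U$ violates the condition in (F3), and one maximum flow computation finds it.

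Let $O_1$ be the leaving arcs whose upper bound equals $p_a/f$, and $I_1$ the entering arcs whose lower bound equals $1-q_a/f$. Let $O_2$ and $I_2$ be the other leaving and entering arcs. The violation reads
$$\frac{\Sigma_1}{f}+\frac{\Sigma_2}{1-f}<\rho .$$
Put $r=\gamma-\rho N$. By (5), $\Sigma_1-\Sigma_2=\rho f-r$. Eliminating $\Sigma_1$ and $\Sigma_2$ in turn gives
$$\Sigma_2<r(1-f),\qquad\Sigma_1<f(\rho-r).$$
Both sums are nonnegative, so $0<r<\rho$. The first inequality says that $x$ violates (6). The statement about facets of $P$ follows from Lemma 1. □

### 5.3. Facet-Defining Status

Assume $b\ge1$, so that $m'\ge2$. Apply Theorem 2 to $G'$ itself. Only $U=\{o_2\}$ can give $\rho\ge2$. Writing $I=I_1$, we recover the known description of $P'$. It consists of $x_e\ge0$, the $B1$ inequalities $x(E'\setminus\{e\})\ge b$, and
$$x(E'\setminus I)+r\,x(E')\ \ge\ r(N+1),\tag{9}$$
where $I\subseteq E'$, $|I|b=(|I|-1)N+r$ and $0<r<|I|-1$. For $I=E'$, this is the $B2$ inequality $x(E')\ge N+1$.

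**Theorem 3.** *Let $k=2$ and $b\ge1$, and let both components be connected.*

1. *A nonnegativity or $B1$ inequality lifts if and only if it defines a facet of $L$.*
2. *Inequality (9) lifts if and only if the polytopes*
$$\Lambda^+=\{x\in L_{N+1}:x_e=0\ \ \forall e\notin I\},\qquad\Lambda^-=\{x\in L_N:x_e=N-b\ \ \forall e\in I\}$$
*have dimensions $|I|-1$ and $m'-|I|-1$, respectively.*
3. *For $I=E'$, inequality (9) lifts if and only if some point of $L$ violates it.*

*Each condition can be checked in polynomial time by linear programming.*

**Proof.** We use Lemma 1 throughout, and $H$ denotes the hyperplane of the inequality.

*Part 1.* Necessity follows from $Q\subseteq L$. Suppose that $L\cap H$ has dimension $m'-1$, and let $u$ be the unit vector of an edge with coefficient zero. Moving a relative interior point of $L\cap H$ in direction $u$ gives a relative interior point with an integer total $N$. Then $L_N\cap H$ has dimension $m'-2$ and lies in $Q$ by (4). Its translate by $u$ also lies in $Q\cap H$, so this face has dimension $m'-1$.

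*Part 2.* Here $\Sigma_1=\sum_{e\in I}q_e$ and $\Sigma_2=x(E'\setminus I)$. By (6) and (7), a point of $Z$ is tight exactly when it has total $N+1$ and $\Sigma_2=0$, or total $N$ and $\Sigma_1=0$. Both $\Lambda^+$ and $\Lambda^-$ lie in $H$, and they lie in $Q$ by (4). Hence $Q\cap H=\operatorname{conv}(\Lambda^+\cup\Lambda^-)$.

The two polytopes have different totals. Differences of points of $\Lambda^+$ are supported on $I$, and those of $\Lambda^-$ on $E'\setminus I$. Therefore
$$\dim(Q\cap H)=\dim\Lambda^++\dim\Lambda^-+1,$$
also when one or both are empty. The fixed totals give $\dim\Lambda^+\le|I|-1$ and $\dim\Lambda^-\le m'-|I|-1$. For $I=E'$, the latter holds because a point of $\Lambda^-$ would have $\Sigma_2=r>0$, so $\Lambda^-$ is empty. The face has dimension $m'-1$ exactly when both bounds are attained.

*Part 3.* If $x\in L$ has total below $N+1$, adding nonnegative vectors to $x$ shows that $L_{N+1}$ has dimension $m'-1$. Otherwise $x(E')\ge N+1$ is valid for $L$, and it can lift only if it is one of the defining inequalities of $L$. A defining inequality with support $E'$ comes from a bridge one of whose sides meets no edge of $E'$. That side has no demand across its boundary, by feasibility of SNDP. So the right-hand side is $b$, which is less than $N+1$. □

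## 6. Three-Partition Inequalities

For $k=3$, put $b_i=\lceil d(V_i)\rceil$ and $b_i'=\lceil b_i|\delta(V_i)|/(|\delta(V_i)|-1)\rceil$. Inequality $T2$ of Agarwal (2013) is
$$x(E')\ \ge\ \lceil(b_1'+b_2'+b_3')/2\rceil .$$
A bridge fault now constrains the difference of two capacities as well as their sum. This is enough to make the lifting question hard.

**Theorem 4.** *For every fixed $k\ge3$, it is NP-complete to decide whether a given facet of $P'$ lifts, even if $G$ is simple and the components are connected. For $k=3$, with parallel edges allowed in $G$, this holds even if the facet is $T2$ and all components are trees.*

**Proof.** *Membership in NP.* Let $\Gamma$ be the total demand, rounded up. Truncating the capacities of a tight solution of SNDP at $\Gamma$ preserves feasibility. Since $\alpha\ge0$, it can change only edges with coefficient zero. So the face of $P$ is affinely spanned by solutions with entries at most $\Gamma+1$. A list of $|E|$ affinely independent ones is a certificate, which can be checked by linear programming.

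*Step 1: Two digraphs on one arc set.* We reduce from one-in-three satisfiability (Schaefer 1978). Given a nonempty list of clauses with three literals each, it asks for an assignment making exactly one literal true in every clause. Add the clause $\{v,\bar v\}$ for each variable $v$. This does not change the answer, and now every literal occurs.

Let $\mathcal A$ consist of all occurrences of literals and two more symbols $a_0,a_1$. We build acyclic digraphs $D_2,D_3$, each with arc set $\mathcal A$, by joining pieces in series.

- $D_2$ starts with the arc $a_0$. Then, for each variable $v$, it has two parallel paths, whose arcs are the occurrences of $v$ and of $\bar v$. It ends with the arc $a_1$.
- $D_3$ has, for each clause, a bundle of parallel arcs, which are the occurrences in that clause. These bundles are followed by $a_0$ and then $a_1$.

Let $o_j$ be the source of $D_j$. We claim that the required assignment exists if and only if the following holds:

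(∗) There are $R\subseteq\mathcal A$ and $a^*\in\mathcal A$ such that, for both $j=2$ and $j=3$, the set $R$ is a path in $D_j$ from $o_j$ to the head of $a^*$.

Given an assignment, take $a^*=a_1$ and let $R$ consist of $a_0$, $a_1$ and the true occurrences. Conversely, assume (∗). The path in $D_2$ is nonempty, so $a_0\in R$. The path in $D_3$ therefore passes through every clause, and $a^*\in\{a_0,a_1\}$. If $a^*=a_0$, then $D_2$ gives $R=\{a_0\}$, which is impossible. So both paths run from source to sink. The first selects an assignment, and the second shows that each clause has exactly one true literal.

*Step 2: The instance.* The tree $G_1$ consists of a root $o_1$ and a path $o_1,u_a,v_a$ for each $a\in\mathcal A$. For $j=2,3$, the set $V_j$ is the node set of $D_j$, and $G_j$ is the star with center $o_j$.

A *twin* is a pair of parallel edges. For each $a$ and $j=2,3$, join $v_a$ to the tail of $a$ in $D_j$ by a twin, and join $u_a$ to the head of $a$ in $D_j$ by a twin. Join $o_2$ to $o_3$ by a twin. Each of $E_{12},E_{13}$ then has $\ell=2|\mathcal A|\ge10$ twins.

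Put $\varepsilon=1/(4\ell)$. The nonzero demands are:

- $1-\varepsilon$ between the ends of each twin in $E_{12}\cup E_{13}$;
- $1/4$ between $o_2$ and $o_3$;
- $\varepsilon$ between the ends of each tree edge.

Thus $d(V_1)=2\ell-\frac12$ and $d(V_2)=d(V_3)=\ell$. We get $(b_1,b_2,b_3)=(2\ell,\ell,\ell)$ and $b_i'=b_i+1$. Every solution of SNDP′ satisfies
$$x(\delta(V_i))\ \ge\ b_i+\max_{e\in\delta(V_i)}x_e\ \ge\ b_i+1\qquad(i=1,2,3),\tag{10}$$
and by (F1) the first inequalities characterize the solutions among nonnegative integer vectors. Adding over $i$ and rounding gives $T2$, which reads $x(E')\ge2\ell+2$. Let $H$ be its hyperplane, and let $H_0=\{x\in H:x(E_{23})=1\}$.

In a tight solution, one cut has capacity $b_i+2$ and the other two have capacity $b_i+1$. The solution lies outside $H_0$ exactly when the larger cut is $\delta(V_1)$. In that case (10), for $i=2,3$, bounds every entry by one. So the tight solutions outside $H_0$ are exactly the 0–1 vectors with
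$$x(E_{12})=x(E_{13})=\ell+1,\qquad x(E_{23})=0.\tag{11}$$

*Step 3: The bridge faults.* Put $s_i=x(\delta(V_i))-d(V_i)$ and assume that all $s_i\ge0$. For a bridge $t$ of $G_i$, let $j,j'$ be the other two indices, and put $\xi_j=x(A_t,V_j)-d(A_t,V_j)$, with $\xi_{j'}$ defined likewise. The network $G^t$ has four nodes, and $d(A_t,B_t)=\varepsilon$. By (F1), $x$ survives $t$ exactly when
$$\varepsilon\le\xi_j+\xi_{j'}\le s_i-\varepsilon,\qquad\xi_j-\xi_{j'}\le s_j-\varepsilon,\qquad\xi_{j'}-\xi_j\le s_{j'}-\varepsilon.\tag{12}$$
These are the conditions for the cuts around $A_t$, $B_t$, $A_t\cup V_j$ and $A_t\cup V_{j'}$.

Suppose that $x$ is integral, with $s_1\ge\frac12$ and $s_2=s_3=1$. Let $y_j(A)$ be $x(A,V_j)$ minus the number of twins between $A$ and $V_j$.

- (a) For a bridge of $G_2$ or $G_3$, the side $A_t$ is a leaf with $g$ twins, where $1\le g\le\ell$. Then $\xi_1=y_1(A_t)+g\varepsilon$ with $\varepsilon\le g\varepsilon\le\frac14$, and the other $\xi$ is zero. So (12) holds exactly when $y_1(A_t)=0$.
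- (b) For a bridge of $G_1$, the side $A_t$ is $\{v_a\}$ or $\{u_a,v_a\}$, and $\xi_j=y_j(A_t)+|A_t|\varepsilon$. The last two conditions in (12) say that $y_2(A_t)$ and $y_3(A_t)$ have a common value $y$. The first then holds for $y=0$. If $s_1=\frac52$, it holds exactly for $y\in\{0,1\}$.

*Step 4: Solutions spanning $H_0$.* Let $z$ be any 0–1 vector selecting one edge of each twin. It has $s=(\frac12,1,1)$ and all $y$ values zero, so it survives every bridge. Add the second edge of one twin in $E_{12}\cup E_{13}$. The resulting vector satisfies (10) and lies in $Z\cap H_0$. In particular, SNDP is feasible, by the proof of Lemma 2.

Consider a linear equation satisfied by all these vectors. Changing the selected edge of a twin shows that its two edges have equal coefficients. Changing the doubled twin shows that the coefficients are constant on $E_{12}\cup E_{13}$. So these vectors affinely span $H_0$, which is a hyperplane within $H$.

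Since 0–1 vectors satisfying (11) exist, $T2$ defines a facet of $P'$. By Lemmas 1 and 2, it lifts if and only if one of them survives every bridge.

*Step 5: Solutions outside $H_0$.* A 0–1 vector satisfying (11) has $s=(\frac52,1,1)$. Suppose that it survives every bridge. By (b), the numbers $\lambda_a=y_j(\{v_a\})$ and $\nu_a=y_j(\{u_a,v_a\})$ lie in $\{0,1\}$ and do not depend on $j\in\{2,3\}$. By (11), $\sum_a\nu_a=1$. So $\nu$ is the indicator of a single arc $a^*$.

Each twin at $v_a$ has capacity $1+\lambda_a$, and each twin at $u_a$ has capacity $1+\nu_a-\lambda_a$. Condition (a) at a node $w\ne o_j$ of $D_j$ thus becomes
$$\sum_{a\text{ entering }w}\lambda_a-\sum_{a\text{ leaving }w}\lambda_a=\begin{cases}1&\text{if }w\text{ is the head of }a^*,\\0&\text{otherwise.}\end{cases}$$
Since $D_j$ is acyclic, $\lambda$ is the indicator of a path from $o_j$ to the head of $a^*$. This is (∗).

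Conversely, given (∗), let $\lambda$ and $\nu$ be the indicators of $R$ and $a^*$. The twin capacities just listed lie in $\{0,1,2\}$, so a 0–1 vector that vanishes on $E_{23}$ realizes them. It satisfies (11), and it survives every bridge by (a) and (b). This completes the reduction for $k=3$.

*Step 6: Larger $k$ and simple graphs.* Add $k-3$ nodes without demand, each joined to $o_1$ by a twin and each forming its own component. Give the new edges coefficient zero. Merging the new nodes into $V_1$ gives a three-partition with no new bridge and with the same set $Z$. Apply Lemmas 1 and 2 once to the new $k$-node multigraph and once to the new supply graph. They show that the inequality defines a facet of the $k$-node subproblem, and that it lifts exactly when it did before.

Finally, replace every node by a cycle of length at least three, long enough to give each incident edge its own end node. Keep the demands at one node of the cycle. The graph becomes simple, while $G'$, the networks $G^t$ and their demands do not change. □

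## 7. Implementation of the Tests

There may be infinitely many cells, but Theorem 1 does not require listing them.

**Proposition 2.** *For fixed $k$ and connected components, the affine hulls of $W_{\rm safe}$ and $W_{\rm adm}$ can be computed in polynomial time. If the number of bridges is also fixed, lifting can be decided exactly in polynomial time.*

**Proof.** Write the following conditions with flow variables: $(X,M)$ is an aggregate solution, $x$ and $\bar x$ lie in $C(X,M)\cap H$, and $\bar x$ survives every bridge with the required margin. This is a linear system of polynomial size in which only the $k(k-1)$ entries of $(X,M)$ must be integers. Its projection on $x$ is $W_{\rm safe}$ or $W_{\rm adm}$, according to the margins.

The convex hull of such a mixed-integer set is a rational polyhedron generated by points and rays of polynomial size (Schrijver 1986, Chapters 16 and 17). Linear optimization over it takes polynomial time because the number of integer variables is fixed (Lenstra 1983). The affine hull of such a polyhedron can be computed in polynomial time from an optimization oracle (Grötschel et al. 1988, Chapter 6).

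For the second statement, use margin zero, set $\bar x=x$, and require also that all $x(A_t,V_j)$ be integers. By (F2), each such $x$ is a convex combination of integer points of its cell with the same values $x(A_t,V_j)$. These points survive every bridge. So the resulting set lies between $Z\cap H$ and $Q\cap H$, and its affine hull is that of $Q\cap H$. □

## 8. Conclusion

Two-edge-connectivity of the components is sufficient but not necessary for a partition facet to lift. For connected components, one fractional point with a margin of at most $k-1$ across each bridge certifies a whole cell of the subproblem. For two-partitions the question has an exact polynomial answer. From three parts onward it is NP-complete.

We have shown that rounding within a cell needs a margin of order $k$, but we do not know whether a smaller margin suffices in Theorem 1 for facets of $P'$. We also have not tested the rounding inequalities (6) computationally. They use information that shrinking discards and can be separated exactly on any given cut with connected sides, so they are natural candidates for branch-and-cut.
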